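\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tm}{\widetilde{\mu}}
\newcommand{\Hf}{\widehat{H}_f}
\newcommand{\Hs}{\widehat{H}_s}

\title{Optimal Sparsification of Graph Attention Networks\\ with Unbounded Attention Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph attention networks (GAT) are expensive because they score every edge in every head and training step. FastGAT reduces this cost by sampling edges according to their effective resistances. Its guarantee, however, concerns one symmetric head, and requires a new sample of $O(N\log N/\epsilon^2)$ edges whenever the attention changes. We prove that a single sample preserves all GAT heads simultaneously, with no symmetry assumption and no bound on the weights, scores or width. The error at a node is governed by its \emph{load}, which under effective resistance sampling is at most the ratio of its largest attention coefficient to its average one. A sample of $O(KN/\epsilon^2)$ edges gives root mean square error $\epsilon$, relative to the largest transformed feature norm, for every head of load at most $K$. No reweighted subgraph does better in the worst case, and the original FastGAT setting is the case $K=1$. The same sample preserves the gradients of a layer. We also show that the FastGAT bound is false as stated when feature norms are very uneven.
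\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute the representation of a node by aggregating the features of its neighbors. A graph convolution network (GCN) \cite{kipf} aggregates with fixed coefficients. A graph attention network \cite{gat} learns the coefficients, so on a graph with $N$ nodes and $M$ edges it evaluates $\Theta(M)$ scores per head in each forward pass.

Srinivasa, Xiao, Glass, Romberg and Sun \cite{fastgat} proposed FastGAT, which runs the attention layer on a spectral sparsifier of the graph. Let $\Hf$ and $\Hs$ be the outputs of a layer on the full and the sparsified graph, for input features $H$ and weight matrix $W$. Their main theorem (Theorem 2 there) asserts that a sparsifier with $O(N\log N/\epsilon^2)$ edges gives
\begin{equation}
\|\Hf-\Hs\|_F\le 6\epsilon\norm{L_{\rm norm}}\norm{HW}_F,
\label{eq:old}
\end{equation}
where the normalized Laplacian has spectral norm $\norm{L_{\rm norm}}\le2$.

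That theorem assumes symmetric attention scores. It also assumes that the graph being sparsified is weighted by the current attention, so all $M$ scores must be computed before any can be discarded. The experiments in \cite{fastgat} avoid this by sampling from the input graph, and the variant FastGAT-const samples only once. The trained weights and hidden features then depend on the sample, and a guarantee for a head fixed in advance does not apply to them.

In this paper, we give a guarantee that holds for all heads at once. We place no bound on the scores, because a head needs large scores to ignore irrelevant neighbors. The key fact is that the softmax matrices generated by one score per node have metric entropy $O(N\log(1/\delta))$ on every graph, however large the scores are.

Our contributions are the following.
\begin{itemize}
\item For any graph and any edge sampling distribution, we prove one error inequality that holds for \emph{every} GAT head with probability $1-e^{-N}$ (Theorem~\ref{thm:gat}). It justifies sparsifying once, before training. In the setting of \cite{fastgat} it needs neither symmetry nor the factor $\log N$.
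\item We prove that the same sample preserves the derivatives of a layer (Theorem~\ref{thm:grad}). A gradient bound was conjectured in the appendix of \cite{fastgat}.
\item We prove that $\Theta(KN/\epsilon^2)$ is the optimal number of edges for heads of load at most $K$, jointly in $K$, $N$ and $\epsilon$ (Theorem~\ref{thm:lower}).
\item We show that \eqref{eq:old} can require $\Omega(N^{3/2})$ edges (Proposition~\ref{prop:false}), so its right-hand side has to be corrected. Our bound is $O(\epsilon)\norm{HW}_F$ when the rows of $HW$ have comparable norms, and remains valid when they do not.
\end{itemize}

\section{Related work}

\noindent\textbf{Graph sparsification} by effective resistances is due to Spielman and Srivastava \cite{ss}. Sparsifiers with $O(N/\epsilon^2)$ edges exist for undirected graphs \cite{bss} and Eulerian directed graphs \cite{peng}. These results approximate one given weighted graph, whereas we must approximate all its attention reweightings.

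\smallskip\noindent\textbf{Sparsification of GNNs} is better understood for fixed propagation operators. Krishnagopal \cite{krish} proves stability of representations and training for polynomial filters, and notes that attention is not covered. Gany et al.\ \cite{gany} bound the change of a GAT under edge perturbations, and show that their bound never improves on the trivial one. Besides \cite{fastgat}, the closest work is that of Shirzad et al.\ \cite[Appendix E]{shirzad}. They approximate an attention matrix in spectral norm by sampling its entries, also from a proxy that underestimates them by a bounded factor. Our load is a row-wise version of that factor. Their matrix Bernstein argument loses a logarithm and concerns a single matrix fixed before sampling. Our error is measured on the features, and the bound is uniform over all heads.

\smallskip\noindent\textbf{Attention coresets} compress a given set of keys and values for all queries of norm at most $\rho$. Their size grows exponentially in $\rho$ \cite{liberty,cohen}. Chen et al.\ \cite{chen} analyze uniform sampling for a fixed query with a bounded range of scores. Here keys, queries and values may all be chosen after the sample, and scores are unbounded.

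\smallskip\noindent\textbf{Uniform bounds for importance sampling} are usually obtained from sensitivities and VC dimension \cite{ls,lls}, at the price of a logarithm of the sensitivity. Lemma~\ref{lem:entropy} lets us avoid this loss. It exploits the fact that all nodes in a GAT rank their neighbors by the same scalar, which Brody et al.\ \cite{brody} call static attention. Its ingredients are classical: column counts are sufficient statistics in the Luce choice model (see \cite{qu}), and nearly orthogonal vectors are linearly independent. Our symmetrization follows Panchenko \cite{panchenko}, and our passage from scalars to vectors is the Gaussian argument behind the little Grothendieck inequality.

\section{Graph attention on a single edge sample}

\subsection{The algorithm}

Let $G$ be a connected undirected graph with $N\ge2$ nodes, edge set $\mathcal E$ and nonnegative weighted adjacency matrix $A$. Let $d_i=\sum_jA_{ij}$. Self-loops are allowed. They are not counted in $\mathcal E$, and every subgraph keeps them with their original weights.

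A \emph{head} is a triple $(H,W,a)$ of any dimensions, with $a=(a_1,a_2)$. Write $v_j$ for the $j$th row of $HW$, and put
\[
s_i=\langle a_1,v_i\rangle,\qquad t_j=\langle a_2,v_j\rangle,\qquad R=\max_j\norm{v_j}.
\]
Let $\phi(x)=\max(x,\beta x)$ be the LeakyReLU function with slope $\beta\in[0,1]$. The attention coefficients and the rows of $\Hf$ are
\begin{equation}
\alpha_{ij}=\frac{A_{ij}e^{\phi(s_i+t_j)}}{Z_i},\qquad Z_i=\sum_kA_{ik}e^{\phi(s_i+t_k)},\qquad \widehat h_{f,i}=\sigma\Big(\sum_j\alpha_{ij}v_j\Big).
\label{eq:gat}
\end{equation}
Here $\sigma$ is ReLU, ELU or the identity. The upper bounds use only that $\sigma$ is $1$-Lipschitz.

\smallskip\noindent\textbf{Goal:} Find one sparse matrix $\tA$ that can replace $A$ in \eqref{eq:gat} for heads that are not yet known.

\smallskip\noindent\textbf{Idea:} Use the sampling rule of \cite{ss,fastgat} once, and carry the sampling weights into the softmax.

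\begin{center}\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1.} Input: $G$, a positive probability distribution $p$ on $\mathcal E$, a sample size $q$.
\begin{enumerate}
\item Draw $q$ independent edges from $p$. Let $n_{ij}$ count the draws of $\{i,j\}$.
\item Set $\tA_{ij}=n_{ij}A_{ij}/(qp_{ij})$ on $\mathcal E$, $\tA_{ii}=A_{ii}$, and $\tA_{ij}=0$ elsewhere.
\item In every head, layer and training step, evaluate \eqref{eq:gat} with $\tA$ in place of $A$. Denote the coefficients by $\ta_{ij}$ and the output by $\Hs$. If row $i$ of $\tA$ is zero, set $\ta_{ij}=0$.
\end{enumerate}}}\end{center}

\subsection{Choosing the sampling distribution}
\label{sec:p}

\begin{definition}[Load]
The load of a head at node $i$, relative to $p$, is
\[
\kappa_i=\max_{j:\{i,j\}\in\mathcal E}\frac{\alpha_{ij}}{Np_{ij}}.
\]
The load of the head is $\max_i\kappa_i$, and its mean load is $\frac1N\sum_i\kappa_i$.
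\end{definition}

\noindent\textbf{Effective resistances of the input graph.} Let $L$ be the Laplacian of $G$, and let $R^{\rm eff}_{ij}$ be the maximum of $(x_i-x_j)^2/x^\top Lx$ over nonconstant $x$. FastGAT samples from $p_{ij}=A_{ij}R^{\rm eff}_{ij}/(N-1)$. Taking $x$ to be the indicator of $i$ gives $R^{\rm eff}_{ij}\ge1/d_i$, so
\begin{equation}
\kappa_i\le\max_{j:\{i,j\}\in\mathcal E}\frac{\alpha_{ij}}{A_{ij}/d_i}.
\label{eq:er}
\end{equation}
On an unweighted graph this is at most the largest coefficient of node $i$ divided by its average coefficient. For example, a node that averages a tenth of its neighbors and suppresses the rest has load at most $10$, however large the gap between their scores.

\smallskip\noindent\textbf{A known head.} The theorem of \cite{fastgat} uses the effective resistances of the symmetric weights $A_{ij}e^{\phi(s_i+t_j)}$. The same calculation then gives $\kappa_i\le1$. For an asymmetric head, $p_{ij}\propto\alpha_{ij}+\alpha_{ji}$ also gives $\kappa_i\le1$, because the normalizing constant is at most $N$.

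\smallskip\noindent\textbf{A known family of heads.} Let $\bar\alpha_{ij}$ be the supremum of $\alpha_{ij}$ over the family, and let $\mathfrak S=\sum_{i\ne j}\bar\alpha_{ij}$. With $p_{ij}=(\bar\alpha_{ij}+\bar\alpha_{ji})/\mathfrak S$, every head in the family has load at most $\mathfrak S/N$.

\smallskip\noindent\textbf{Complexity.} After preprocessing, a head evaluates at most $2q+N$ scores. Constant-factor approximations of the resistances, computable in nearly linear time \cite{ss}, change the load by only a constant factor.

\section{Theoretical analysis}

We ask: \emph{can a head chosen after seeing the sample make the error much larger than a head chosen before?} We answer this first for linear aggregation and then for GAT. All proofs are in Appendix~\ref{app}, and $0/0$ is read as $0$.

Let $\Delta=\tA-A$, and define
\[
\Omega_{ij}=\frac{A_{ij}(A_{ij}+\tA_{ij})}{qp_{ij}}\quad\text{for }\{i,j\}\in\mathcal E,\qquad \Omega_{ij}=0\quad\text{otherwise}.
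\]
Let $\mathcal M$ be the set of \emph{masks} $m_{ij}=\mathbf 1[s_i+t_j\ge0]$ with $s,t\in\R^N$. It contains the all-zero and all-one matrices. Since the index set is finite, it is closed under $m\mapsto1-m$.

\begin{theorem}
\label{thm:lin}
There is an absolute constant $C_0$ such that, for any $G$, $p$ and $q$, the following holds with probability at least $1-e^{-N}$. For every $m\in\mathcal M$, every dimension $F$ and all $u_1,\dots,u_N\in\R^F$,
\begin{equation}
\sum_{i=1}^N\frac{\big\|\sum_j\Delta_{ij}m_{ij}u_j\big\|^2}{\sum_j\Omega_{ij}\norm{u_j}^2}\le C_0N.
\label{eq:lin}
\end{equation}
\end{theorem}

For vectors fixed in advance, the expected $i$th denominator is twice the usual bound on the sampling variance at node $i$. So adversarial features cost only a constant factor on average over the nodes. The ratios are unchanged by row scalings, and column scalings can be absorbed into the $u_j$. The theorem therefore covers all diagonal rescalings of $A$, including GCN aggregation with the original degrees. Our main result extends it to attention.

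\begin{theorem}
\label{thm:gat}
Let $C_1=48C_0$. On the event of Theorem~\ref{thm:lin}, every head satisfies
\begin{equation}
\sum_{i=1}^N\frac{\|\widehat h_{f,i}-\widehat h_{s,i}\|^2}{\kappa_i\sum_j(\alpha_{ij}+\ta_{ij})\norm{v_j}^2}\le\frac{C_1N^2}{q}.
\label{eq:main}
\end{equation}
In particular, if $q\ge2C_1KN/\epsilon^2$, then:
\begin{itemize}
\item[(a)] every head of load at most $K$ satisfies $\|\Hf-\Hs\|_F\le\epsilon\sqrt N R$;
\item[(b)] every head of mean load at most $K$ satisfies $\frac1N\sum_i\|\widehat h_{f,i}-\widehat h_{s,i}\|\le\epsilon R$.
\end{itemize}
\end{theorem}

Inequality \eqref{eq:main} makes no assumption on the head. Nodes of large load do not spoil the guarantee for the others: for any head, (a) holds for the rows with $\kappa_i\le K$.

When the rows of $HW$ have equal norms, (a) reads $\|\Hf-\Hs\|_F\le\epsilon\norm{HW}_F$. In the setting of \cite{fastgat} this takes $O(N/\epsilon^2)$ edges. For one fixed head, a variance calculation already gives this size. Theorem~\ref{thm:gat} says that the same size serves all heads of bounded load, including those produced by training on the sample. For a family as in Section~\ref{sec:p}, it gives $O(\mathfrak S/\epsilon^2)$ edges.

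\smallskip\noindent\textbf{Approximation of gradients.} Let $\mu_i=\sum_j\alpha_{ij}v_j$ and $\tm_i=\sum_j\ta_{ij}v_j$. A dot denotes the derivative in a direction $(\dot H,\dot W,\dot a)$, computed by the chain rule with $\phi'(0)=1$.

\begin{theorem}
\label{thm:grad}
On the event of Theorem~\ref{thm:lin}, every head and every direction satisfy
\[
\sum_i\frac{\|\dot{\tm}_i-\dot\mu_i\|^2}{\kappa_i}\le\frac{18C_1N^2}{q}D^2,\qquad D=\max_j\norm{\dot v_j}+R\big(\norm{\dot s}_\infty+\|\dot t\|_\infty\big).
\]
Further, let $\mathcal L_f=\frac1N\sum_i\ell_i(\mu_i)$ and $\mathcal L_s=\frac1N\sum_i\ell_i(\tm_i)$, where each $\nabla\ell_i$ has norm at most $1$ and is $\gamma$-Lipschitz. Suppose that $q\ge2C_1KN/\epsilon^2$ and the rows of $H$ have norm at most $1$. Then at every $(W,a)$ of mean load at most $K$,
\[
\norm{\nabla_{W,a}\mathcal L_f-\nabla_{W,a}\mathcal L_s}\le\epsilon\,(3+2\gamma R)\big(1+2R^2+2R\norm a\big).
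\]
\end{theorem}

Thus a stationary point of the sparse one-layer loss with mean load at most $K$ is approximately stationary for the full loss.

\smallskip\noindent\textbf{Several layers.} Theorem~\ref{thm:gat} applies to hidden features that were computed on the sample, so it can be iterated. Put $\nu_i=d_i/\sum_kd_k$, and let $\norm X_\nu^2=\sum_i\nu_i\norm{x_i}^2$ for a matrix with rows $x_i$. The condition on $p$ below holds after any distribution is mixed equally with the one proportional to $A_{ij}$.

\begin{corollary}
\label{cor:deep}
Let $p_{ij}\ge A_{ij}/\sum_kd_k$ and $q\ge2C_1KN/\epsilon^2$. Run a GAT with one head per layer on both graphs, from the same input. Suppose that in layer $l$, for each of the two resulting inputs, the full-graph coefficients satisfy $\alpha_{ij}\le KA_{ij}/d_i$ and $\max_j\norm{v_j}\le R_l$. On the event of Theorem~\ref{thm:lin}, the errors $E_l=\|H_f^{(l)}-H_s^{(l)}\|_\nu$ satisfy
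\[
E_{l+1}\le\epsilon R_l+\sqrt K\,\big(1+\sqrt2R_l\|a^{(l)}\|\big)\|W^{(l)}\|\,E_l.
\]
\end{corollary}

\noindent\textbf{Heads of unknown load.} If no bound on the load is available, occasional resampling enforces one. Keep a checkpoint head with scores $s^0,t^0$, and sample from $p_{ij}\propto\alpha^0_{ij}+\alpha^0_{ji}$. Whenever $\|s-s^0\|_\infty+\|t-t^0\|_\infty>1$, make the current head the checkpoint and sample again. This test takes $O(N)$ time.

\begin{corollary}
\label{cor:train}
Consider any sequence of $T$ heads, each of which may depend on all earlier samples. Let $\Lambda$ be the length of the path of $(s,t)$ in the norm $\norm s_\infty+\norm t_\infty$. With $q=\lceil2e^2C_1N/\epsilon^2\rceil$ and $\epsilon\le1$, the procedure evaluates $O((1+\Lambda)M+TN/\epsilon^2)$ scores. With probability at least $1-Te^{-N}$, every step satisfies $\|\Hf-\Hs\|_F\le\epsilon\sqrt NR$.
\end{corollary}

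\section{Limits of sparsification}

The statements in this section hold for every subgraph with nonnegative weights, however it is constructed.

\subsection*{Q1. The number of edges is optimal.}

\begin{theorem}
\label{thm:lower}
Let $K\ge1$ be an integer, let $0<\epsilon\le1/5$, and let $N\ge K/\epsilon^2$ be a multiple of $K$. Let $G$ be the unweighted complete graph with unit self-loops. Suppose that a reweighted subgraph satisfies $\|\Hf-\Hs\|_F\le\epsilon\sqrt N$ for all heads with unit vectors $v_j\in\R^4$ and $\max_{ij}\alpha_{ij}\le K/N$. Then it has at least $KN/(20\epsilon^2)$ edges.
\end{theorem}

By \eqref{eq:er} these heads have load at most $K$. Effective resistance sampling therefore attains the lower bound up to an absolute constant.

\subsection*{Q2. The bound \eqref{eq:old} fails for uneven features.}

\begin{proposition}
\label{prop:false}
There are arbitrarily large graphs with $M=\Theta(N^{3/2})$ edges, each with a symmetric head, such that every reweighted subgraph with at most $M/2$ edges has $\|\Hf-\Hs\|_F>12\norm{HW}_F$.
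\end{proposition}

For fixed $\epsilon<1$ and large $N$, every sparsifier of these graphs with $O(N\log N/\epsilon^2)$ edges violates \eqref{eq:old}. The proof in \cite{fastgat} drops a conjugation by the square root of the degree matrix, which does not preserve the spectral norm on irregular graphs. In \eqref{eq:main}, each feature is instead weighted by the attention that it receives.

\subsection*{Q3. The form of the GAT score matters.}

\begin{proposition}
\label{prop:dot}
Let $G$ be the unweighted complete graph with unit self-loops and $N$ even. Let $\tA$ be a reweighted subgraph with at most $N^2/8$ nonzero entries. There are dot-product scores in dimension $N$ with $\max_{ij}\alpha_{ij}\le2/N$, and values $v_j\in\{0,1\}$, for which at least half of the nodes have error at least $1/4$.
\end{proposition}

Hence Theorem~\ref{thm:gat} has no analogue for dot-product attention that is free of both the width and the size of the scores.

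\section{Conclusion}

One sample of $O(KN/\epsilon^2)$ edges preserves the outputs and derivatives of all GAT heads of load at most $K$, and this size is optimal for the outputs. This justifies sparsifying once before training, provided that the sampling weights are kept in the softmax. Our bounds are averages over nodes, and we have not optimized their constants. We do not prove that the full and sparse training trajectories stay close.

\begin{thebibliography}{99}\small
\bibitem{bss} J.~Batson, D.~Spielman, N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{brody} S.~Brody, U.~Alon, E.~Yahav. How attentive are graph attention networks? \emph{ICLR}, 2022.
\bibitem{chen} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, B.~Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020, 2026.
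\bibitem{cohen} O.~I.~Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
\bibitem{gany} A.~Gany, P.~Landrier, B.~Cautis, L.~V.~S.~Lakshmanan, S.~Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.
\bibitem{kipf} T.~Kipf, M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{krish} S.~Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
\bibitem{ls} M.~Langberg, L.~Schulman. Universal $\epsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem{lls} Y.~Li, P.~Long, A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{liberty} E.~Liberty, A.~Andoni, E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
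\bibitem{panchenko} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.}, 2003.
\bibitem{peng} R.~Peng, S.~Sachdeva, P.~Zhang, Y.~Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.
\bibitem{qu} Z.~Qu, A.~Galichon, W.~Gao, J.~Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.
\bibitem{shirzad} H.~Shirzad, H.~Lin, B.~Venkatachalam, A.~Velingker, D.~Woodruff, D.~Sutherland. Even sparser graph transformers. arXiv:2411.16278, 2024.
\bibitem{ss} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.
\bibitem{fastgat} R.~S.~Srinivasa, C.~Xiao, L.~Glass, J.~Romberg, J.~Sun. Fast graph attention networks using effective resistance based graph sparsification. arXiv:2006.08796, 2020.
\bibitem{gat} P.~Veli\v ckovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o, Y.~Bengio. Graph attention networks. \emph{ICLR}, 2018.
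\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

The letter $C$ denotes an absolute constant that may change from line to line. We use two standard results of Dudley.
\begin{itemize}
\item[(D1)] For any probability measure and $0<\delta<1$, a Boolean class of VC dimension $d$ has an $L^2$ net of radius $\delta$ and size at most $(2/\delta)^{Cd}$ \cite[Theorem 8.3.18]{vershynin}. The class $\mathcal M$ has VC dimension at most $2N$, because it consists of homogeneous linear threshold functions with $2N$ parameters.
\item[(D2)] Let $\mathcal T\subset\R^q$ contain $0$ and have Euclidean covering numbers $\mathcal N(\mathcal T,\delta)$. Let $\xi$ be uniform on $\{\pm1\}^q$, and let $\lambda\ge0$. With probability at least $1-2e^{-\lambda}$ \cite[Theorem 8.1.6]{vershynin},
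\[
\sup_{\tau\in\mathcal T}\langle\xi,\tau\rangle\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\delta)}\,d\delta+\sqrt\lambda\,\operatorname{diam}\mathcal T\Big).
\]
\end{itemize}

\subsection{The metric entropy of softmax matrices}

Let $B$ be a nonnegative matrix with $N$ columns and at most $N$ rows, none of them zero. Let $\nu$ be any probability vector on its rows. For $y,y'\in(0,\infty)^N$ define
\[
Q^y_{ij}=\frac{B_{ij}y_j}{\sum_kB_{ik}y_k},\qquad
\operatorname{dist}_\nu(y,y')^2=\sum_i\nu_i\sum_j\Big(\sqrt{Q^y_{ij}}-\sqrt{Q^{y'}_{ij}}\Big)^2.
\]

\begin{lemma}
\label{lem:entropy}
For $0<\delta\le1$, a subset of $(0,\infty)^N$ whose pairwise distances $\operatorname{dist}_\nu$ are at least $\delta$ has at most $(3/\delta)^{4N}$ elements.
\end{lemma}

\begin{proof}
Set $r=\lceil16/\delta^4\rceil$ and $r_i=\lceil rN\nu_i\rceil$. Expand
\[
P(y)=\prod_i\Big(\sum_jB_{ij}y_j\Big)^{r_i}=\sum_cb_cy^c
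\]
into monomials, with coefficients $b_c\ge0$. The degree of $P$ is at most $(r+1)N$, so the number $J$ of its monomials satisfies
\[
J\le\binom{(r+2)N}{N}\le\big(e(r+2)\big)^N\le(3/\delta)^{4N}.
\]
Define unit vectors $\psi_y\in\R^J$ by $\psi_y(c)=\sqrt{b_cy^c/P(y)}$. With $\sqrt{yy'}$ taken coordinatewise,
\[
0\le\langle\psi_y,\psi_{y'}\rangle=\frac{P(\sqrt{yy'})}{\sqrt{P(y)P(y')}}=\prod_i\Big(\sum_j\sqrt{Q^y_{ij}Q^{y'}_{ij}}\Big)^{r_i}\le\exp\Big(-\frac{rN}2\operatorname{dist}_\nu(y,y')^2\Big).
\]
The last step uses $\sum_j\sqrt{Q_jQ'_j}=1-\frac12\sum_j(\sqrt{Q_j}-\sqrt{Q'_j})^2$ for probability vectors $Q,Q'$.

Since $r\ge16/\delta^4\ge16$, we have $r\delta^2/2\ge2\sqrt r>1+\log(r+2)$. Points at distance at least $\delta$ therefore satisfy $\langle\psi_y,\psi_{y'}\rangle<1/J$. If there were $J+1$ such points, the Gram matrix of their vectors would be strictly diagonally dominant, hence nonsingular. This is impossible in $\R^J$.
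\end{proof}

\subsection{Edge sampling preserves linear aggregation}

For an $N\times N$ matrix $Y$ and a nonnegative $N\times N$ matrix $B$, let
\[
\Psi(Y,B)=\sup_{x\in\R^N,\ m\in\mathcal M}\ \sum_i\frac{\big(\sum_jY_{ij}m_{ij}x_j\big)^2}{\sum_jB_{ij}x_j^2},
\]
where a positive number divided by $0$ is $+\infty$. For $b\ge0$ we have $w^2/b=\sup_{\tau\in\R}(2\tau w-\tau^2b)$. Hence $\Psi$ is jointly convex.

\begin{lemma}
\label{lem:rad}
Suppose that $Y_1,\dots,Y_q$ and $B$ satisfy
\begin{equation}
\sum_k\langle Y_k,U\rangle^2\le4\sum_{i,j}B_{ij}U_{ij}^2\qquad\text{for all }U\in\R^{N\times N}.
\label{eq:var}
\end{equation}
Then for independent uniform signs $\xi_k$ and an absolute constant $c>0$,
\[
\E\exp\Big(c\,\Psi\Big(\sum_k\xi_kY_k,B\Big)\Big)\le3e^{N/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, each $Y_k$ vanishes wherever $B$ does. A term of $\Psi$ with zero denominator thus has zero numerator. We may delete the zero rows of $B$, and there is nothing to prove if no row remains. We may also restrict to $x$ with no zero coordinate: terms with positive denominator are continuous in $x$, and the other terms cannot decrease when $x$ is perturbed.

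For $\theta=(x,m)$, put $U^\theta_{ij}=m_{ij}x_j/(\sum_lB_{il}x_l^2)^{1/2}$. For a unit vector $\omega$ indexed by the remaining rows, let
\[
\mathcal T_\omega=\Big\{\big(\langle Y_k,\operatorname{diag}(\omega)U^\theta\rangle\big)_{k\le q}:\theta\Big\}\subset\R^q.
\]
The zero mask shows that $0\in\mathcal T_\omega$. Take a $1/2$-net $\mathcal W$ of the unit sphere with at most $5^N$ points. Every vector $w$ satisfies $\norm w\le2\max_{\omega\in\mathcal W}\langle\omega,w\rangle$, so
\begin{equation}
\Psi\Big(\sum_k\xi_kY_k,B\Big)^{1/2}\le2\max_{\omega\in\mathcal W}\ \sup_{\tau\in\mathcal T_\omega}\langle\xi,\tau\rangle.
\label{eq:net}
\end{equation}

Fix $\omega$ and set $\nu_i=\omega_i^2$. With $y_j=x_j^2$, define
\[
w^\theta_{ij}=\sqrt{B_{ij}}\,U^\theta_{ij}=m_{ij}\operatorname{sign}(x_j)\sqrt{Q^y_{ij}},\qquad \norm w_\nu^2=\sum_{i,j}\nu_iw_{ij}^2.
\]
By \eqref{eq:var}, the points of $\mathcal T_\omega$ indexed by $\theta$ and $\theta'$ are within distance $2\|w^\theta-w^{\theta'}\|_\nu$. Since $\|w^\theta\|_\nu\le1$, the set $\mathcal T_\omega$ lies in the ball of radius $2$ about $0$.

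For $0<\delta<1$, we approximate $w^\theta$ in three steps.
\begin{enumerate}
\item Record the signs of $x$. There are $2^N$ choices.
\item Replace $y$ by a point $y'$ within distance $\delta$, taken from a maximal $\delta$-separated set. By Lemma~\ref{lem:entropy} there are at most $(3/\delta)^{4N}$ choices.
\item Replace $m$ by a point of a $\delta$-net of $\mathcal M$ in $L^2$ of the probability measure $(\nu_iQ^{y'}_{ij})_{i,j}$. By (D1) there are at most $(2/\delta)^{CN}$ choices for each $y'$.
\end{enumerate}
Each of the last two steps moves $w^\theta$ by at most $\delta$ in $\norm\cdot_\nu$. Hence $\log\mathcal N(\mathcal T_\omega,4\delta)\le CN\log(3/\delta)$, and the integral in (D2) is at most $C\sqrt N$.

Apply (D2) with $\lambda+N\log5$ in place of $\lambda$, and take a union bound in \eqref{eq:net}. For an absolute constant $C'$ and all $\lambda\ge0$, this gives $\Pr[\Psi>C'(N+\lambda)]\le2e^{-\lambda}$. With $c=1/(2C')$,
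\[
\E e^{c\Psi}\le e^{N/2}\Big(1+\int_0^\infty\tfrac12e^{\lambda/2}\cdot2e^{-\lambda}\,d\lambda\Big)=3e^{N/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
If the $k$th draw is $\{i,j\}$, let $X_k$ have the entry $A_{ij}/(qp_{ij})$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Let $X_1',\dots,X_q'$ be an independent copy, with expectation $\E'$. Writing $\circ$ for the entrywise product, put
\[
Y_k=X_k-X_k',\qquad B=\sum_k\big(X_k\circ X_k+X_k'\circ X_k'\big).
\]
Then $\Delta=\E'\sum_kY_k$ and $\Omega=\E'B$. The matrices $X_k$ and $X_k'$ have four nonzero entries between them, so Cauchy--Schwarz gives \eqref{eq:var}.

Exchanging $X_k$ with $X_k'$ preserves the joint distribution, leaves $B$ unchanged and negates $Y_k$. Jensen's inequality, followed by Lemma~\ref{lem:rad} conditionally on both samples, therefore gives
\[
\E e^{c\Psi(\Delta,\Omega)}\le\E e^{c\Psi(\sum_kY_k,B)}=\E e^{c\Psi(\sum_k\xi_kY_k,B)}\le3e^{N/2}.
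\]
By Markov's inequality, $\Psi(\Delta,\Omega)\le3N/c$ except with probability $3e^{-5N/2}\le e^{-N}$. This is the scalar case of \eqref{eq:lin}.

Fix a sample in this event, a mask $m$ and vectors $u_j\in\R^F$. Let $\zeta$ be a standard Gaussian vector in $\R^F$, and put $b_i=\sum_j\Delta_{ij}m_{ij}u_j$ and $V_i=\sum_j\Omega_{ij}\langle\zeta,u_j\rangle^2$. If $\E_\zeta V_i=0$ then $b_i=0$. Otherwise $V_i>0$ almost surely, and Cauchy--Schwarz gives
\[
\frac2\pi\norm{b_i}^2=\big(\E_\zeta|\langle\zeta,b_i\rangle|\big)^2\le\E_\zeta\frac{\langle\zeta,b_i\rangle^2}{V_i}\cdot\sum_j\Omega_{ij}\norm{u_j}^2.
\]
Divide by the last factor, sum over $i$, and use the scalar case with $x_j=\langle\zeta,u_j\rangle$. This proves \eqref{eq:lin} with $C_0=3\pi/(2c)$.
\end{proof}

\subsection{Edge sampling preserves GAT features and gradients}

\begin{lemma}
\label{lem:soft}
Assume the event of Theorem~\ref{thm:lin}. Take any head and any vectors $u_j$. Let either $g_{ij}=1$ for all $i,j$, or $g_{ij}=\phi'(s_i+t_j)$ for all $i,j$. With $S_i^2=\sum_j(\alpha_{ij}+\ta_{ij})\norm{u_j}^2$,
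\[
\sum_i\frac{\big\|\sum_j(\ta_{ij}-\alpha_{ij})g_{ij}u_j\big\|^2}{\kappa_iS_i^2}\le\frac{48C_0N^2}q.
\]
\end{lemma}

\begin{proof}
Put $\rho_{ij}=e^{\phi(s_i+t_j)}/Z_i$ and $z_i=\sum_j\tA_{ij}\rho_{ij}$. Then $A_{ij}\rho_{ij}=\alpha_{ij}$ and $\tA_{ij}\rho_{ij}=z_i\ta_{ij}$, including when $z_i=0$. By the definition of the load,
\begin{equation}
\sum_j\Omega_{ij}\rho_{ij}^2\norm{u_j}^2\le\frac{N\kappa_i}q\sum_j(\alpha_{ij}+z_i\ta_{ij})\norm{u_j}^2\le\frac{N\kappa_i}q(1+z_i)S_i^2.
\label{eq:den}
\end{equation}
For $\lambda\in\{1,\beta\}$, let $\rho^\lambda_{ij}=e^{\lambda s_i}e^{\lambda t_j}/Z_i$. Since $\phi(x)=\max(x,\beta x)$, we have $\rho^\lambda_{ij}\le\rho_{ij}$ for all $i,j$. With $m_{ij}=\mathbf 1[s_i+t_j\ge0]$,
\[
g_{ij}\rho_{ij}=m_{ij}\rho^1_{ij}+b\,(1-m_{ij})\rho^\beta_{ij},
\]
where $b=1$ or $b=\beta$ according to the choice of $g$.

Apply \eqref{eq:lin} to the mask $m$ with the vectors $e^{t_j}u_j$, and to the mask $1-m$ with the vectors $e^{\beta t_j}u_j$. In each case multiply the $i$th numerator and denominator by $(e^{\lambda s_i}/Z_i)^2$. The resulting denominators are bounded by \eqref{eq:den}. Write $f_i=\sum_j\alpha_{ij}g_{ij}u_j$ and $\widetilde f_i=\sum_j\ta_{ij}g_{ij}u_j$, so that $\sum_j\Delta_{ij}g_{ij}\rho_{ij}u_j=z_i\widetilde f_i-f_i$. Combining the two cases with $\norm{x+y}^2\le2\norm x^2+2\norm y^2$ gives the first inequality in
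\begin{equation}
\sum_i\frac{\|z_i\widetilde f_i-f_i\|^2}{\kappa_i(1+z_i)S_i^2}\le\frac{4C_0N^2}q,\qquad
\sum_i\frac{(z_i-1)^2}{\kappa_i(1+z_i)}\le\frac{4C_0N^2}q.
\label{eq:two}
\end{equation}
The second follows in the same way with $g_{ij}=u_j=1$, using the middle expression of \eqref{eq:den}.

Some $z_i$ may be close to zero, so we avoid dividing by them. We use the identity
\[
(1+z_i)(\widetilde f_i-f_i)=2(z_i\widetilde f_i-f_i)-(z_i-1)(\widetilde f_i+f_i).
\]
Jensen's inequality gives $\|\widetilde f_i+f_i\|^2\le2S_i^2$. Since $1+z_i\ge1$, it follows that
\[
\|\widetilde f_i-f_i\|^2\le\frac{8\|z_i\widetilde f_i-f_i\|^2+4(z_i-1)^2S_i^2}{1+z_i}.
\]
Rows with $S_i=0$ have $f_i=\widetilde f_i=0$. For the other rows, divide by $\kappa_iS_i^2$, sum, and apply \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gat}]
Apply Lemma~\ref{lem:soft} with $g=1$ and $u_j=v_j$. Since $\sigma$ is $1$-Lipschitz, this gives \eqref{eq:main}. As $S_i^2\le2R^2$, the assumption on $q$ yields
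\[
\sum_i\|\widehat h_{f,i}-\widehat h_{s,i}\|^2/\kappa_i\le\epsilon^2NR^2/K.
\]
Part (a) is immediate, and part (b) follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Write $[f]_i=\sum_j\alpha_{ij}f_{ij}$ and $g_{ij}=\phi'(s_i+t_j)$. Inside brackets, $v$, $\dot v$ and $\dot t$ carry the index $j$. Differentiating \eqref{eq:gat} gives
\[
\dot\mu_i=[\dot v]_i+\big(\dot s_i[gv]_i+[g\dot tv]_i\big)-\big(\dot s_i[g]_i+[g\dot t]_i\big)[v]_i.
\]
The same formula with $\ta$ in place of $\alpha$ gives $\dot{\tm}_i$.

Let $\norm x_*^2=\sum_i\norm{x_i}^2/\kappa_i$, $\eta=N\sqrt{2C_1/q}$ and $b=\norm{\dot s}_\infty+\|\dot t\|_\infty$. By Lemma~\ref{lem:soft}, replacing $\alpha$ by $\ta$ changes any bracket $[u]$ or $[gu]$ by at most $\eta\max_j\norm{u_j}$ in $\norm\cdot_*$. The first term of $\dot\mu$ thus changes by at most $\eta\max_j\norm{\dot v_j}$, and the second by at most $\eta bR$. The two factors of the third term are bounded by $b$ and $R$ at every node, on both graphs, so their product changes by at most $2\eta bR$. Altogether $\|\dot{\tm}-\dot\mu\|_*\le3\eta D$, which is the first claim.

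Now suppose that the mean load is at most $K$ and $q\ge2C_1KN/\epsilon^2$. By Cauchy--Schwarz,
\[
\frac1N\sum_i\|\dot{\tm}_i-\dot\mu_i\|\le3\epsilon D,\qquad\frac1N\sum_i\norm{\tm_i-\mu_i}\le\epsilon R.
\]
The formula for $\dot\mu_i$ also gives $\norm{\dot\mu_i}\le2D$. Hence
\[
|\dot{\mathcal L}_s-\dot{\mathcal L}_f|\le\frac1N\sum_i\Big(\|\dot{\tm}_i-\dot\mu_i\|+\gamma\norm{\tm_i-\mu_i}\norm{\dot\mu_i}\Big)\le\epsilon(3+2\gamma R)D.
\]
For $\dot H=0$ and a unit direction $(\dot W,\dot a)$, we have $\norm{\dot v_j}\le1$ and $|\dot s_i|,|\dot t_j|\le R+\norm a$. So $D\le1+2R^2+2R\norm a$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Let $V,V'$ be the two inputs of layer $l$ multiplied by $W^{(l)}$, with $V'$ coming from the sparse network. Let $\alpha,\alpha'$ be their full-graph coefficients. The assumptions give $\kappa_i\le K/(N\nu_i)$. By \eqref{eq:main}, the sparse and full layers applied to $V'$ differ by at most $\epsilon R_l$ in $\norm\cdot_\nu$. It remains to bound $\norm{\alpha V-\alpha'V'}_\nu$.

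Let $\delta_{ij}$ be the difference of the two scores, and let $\tau_i=\sum_j(\alpha_{ij}-\alpha'_{ij})^2/(\alpha_{ij}+\alpha'_{ij})$. The inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ and Cauchy--Schwarz give
\[
2\tau_i\le\sum_j(\alpha_{ij}-\alpha'_{ij})\delta_{ij}\le\Big(\tau_i\sum_j(\alpha_{ij}+\alpha'_{ij})\delta_{ij}^2\Big)^{1/2}.
\]
Therefore $(\sum_j|\alpha_{ij}-\alpha'_{ij}|)^2\le2\tau_i\le K\sum_jA_{ij}\delta_{ij}^2/d_i$. We have $\delta_{ij}^2\le\|a^{(l)}\|^2(\norm{v_i-v_i'}^2+\|v_j-v_j'\|^2)$ and $\sum_i\nu_iA_{ij}/d_i=\nu_j$. Hence
\[
\norm{(\alpha-\alpha')V'}_\nu\le\sqrt{2K}\,R_l\|a^{(l)}\|\norm{V-V'}_\nu.
\]
Jensen's inequality gives $\norm{\alpha(V-V')}_\nu\le\sqrt K\norm{V-V'}_\nu$. Finally, $\norm{V-V'}_\nu\le\|W^{(l)}\|E_l$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
At every evaluation, each score is within $1$ of its checkpoint value. So $\alpha_{ij}\le e^2\alpha^0_{ij}$, and the load is at most $e^2$. Conditionally on the past, each new sample fails the event of Theorem~\ref{thm:lin} with probability at most $e^{-N}$, and there are at most $T$ samples. Theorem~\ref{thm:gat}(a) gives the error bound. The path has length more than $1$ between consecutive checkpoints, so there are at most $1+\Lambda$ checkpoints. Each costs $O(M)$ scores, and each step costs $O(q+N)$.
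\end{proof}

\subsection{Lower bounds}

All values $v_j$ in this subsection have nonnegative coordinates, so $\sigma$ acts as the identity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Partition the nodes into $K$ blocks of size $N/K$. Choose a block $I$ uniformly, and independent uniform bits $x_j$. Take $W$ to be the identity and
\[
v_j=\tfrac1{\sqrt2}\big(x_j,\ 1-x_j,\ \mathbf 1_I(j),\ 1-\mathbf 1_I(j)\big),\qquad a_1=0,\qquad a_2=(0,0,\sqrt2\lambda,0).
\]
For $\lambda\ge0$ the scores are $\lambda\mathbf 1_I(j)$, so $\alpha_{ij}\le K/N$. The assumed error bound therefore persists in the limit $\lambda\to\infty$, where every row $\alpha_i$ is uniform on $I$.

Let $k_i$ count the $j\in I$ with $\tA_{ij}>0$. If $k_i=0$, the third coordinate contributes $1/2$ to the squared error at node $i$. If $k_i\ge1$, the limiting row $\ta_i$ is a probability vector on $k_i$ points of $I$. In expectation over the bits, the first two coordinates then contribute
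\[
\tfrac14\norm{\ta_i-\alpha_i}^2=\tfrac14\big(\norm{\ta_i}^2-K/N\big)\ge\tfrac14\big(1/k_i-\epsilon^2\big).
\]
In both cases the expected squared error is at least $\frac14(1/(k_i+1)-\epsilon^2)$.

Let $M_s$ be the number of edges of the subgraph. The mean of $k_i$ over $i$ and $I$ is $\bar k=(2M_s+N)/(NK)$. Averaging and applying Jensen's inequality gives $\epsilon^2\ge\frac14(1/(\bar k+1)-\epsilon^2)$, that is, $\bar k\ge1/(5\epsilon^2)-1$. Since $\epsilon\le1/5$,
\[
2M_s\ge NK\Big(\frac1{5\epsilon^2}-2\Big)\ge\frac{NK}{10\epsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take the unweighted complete bipartite graph with $k$ hubs and $n=300(k+1)^2$ other nodes, with or without unit self-loops. Then $N=\Theta(k^2)$ and $M=nk=\Theta(N^{3/2})$. Let $a=0$, so that the scores are symmetric. Give the hubs the standard basis vectors of $\R^k$ as values, and give all other nodes the value $0$. Then $\norm{HW}_F^2=k$.

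For a non-hub $i$ and a hub $j$, coordinate $j$ of $\widehat h_{f,i}$ is at least $1/(k+1)$. If the edge $\{i,j\}$ is deleted, the same coordinate of $\widehat h_{s,i}$ is zero. Deleting at least half of the edges thus gives
\[
\|\Hf-\Hs\|_F^2\ge\frac{nk}{2(k+1)^2}=150\norm{HW}_F^2>144\norm{HW}_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dot}]
With the standard basis of $\R^N$ as keys, every score matrix is a matrix of dot products. Let $v$ be the indicator of a set $I$ of $N/2$ nodes. At least half of the rows of $\tA$ have at most $N/4$ nonzero entries. For such a row $i$, let $I_i=\{j\in I:\tA_{ij}>0\}$, and assign score $-\lambda$ to the pairs $(i,j)$ with $j\in I_i$. Assign score $0$ to all other pairs. Then $\alpha_{ij}\le4/(3N)$ for every $\lambda\ge0$.

As $\lambda\to\infty$, the full output at such a node tends to $(N/2-|I_i|)/(N-|I_i|)\in[1/3,1/2]$. The sparse output tends to $0$ if the row has a nonzero entry outside $I$, and equals $1$ otherwise. For large $\lambda$, all these nodes therefore have error at least $1/4$.
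\end{proof}

\end{document}
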